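# A DIRECT PROOF OF SMOOTHNESS AND STATIONARITY FOR A MERIT FUNCTION ON SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Zhang, Yu and Lin introduced the complementarity function $(x\circ y)^2+(x_-)^2+(y_-)^2$ and an associated merit function for the symmetric cone complementarity problem (SCCP). They proved that both are continuously differentiable. For smooth data, they also proved that a stationary point of the merit function solves the SCCP if one partial gradient vanishes there and one Jacobian has full rank. We give a short, self-contained proof of these results. Smoothness comes from comparing the relation $x_+\circ x_-=0$ at two points, without the differentiability theory of Löwner operators, and stationarity comes from a rescaling. We also recover coerciveness for joint $R_0^s$-functions and the global error bound for solvable, jointly strongly monotone problems. For locally Lipschitz data, we show that the hypotheses of their local error bound are never met.

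**Key words:** *symmetric cone complementarity problem, Euclidean Jordan algebra, merit function, stationary point*

**Mathematics Subject Classification:** *90C33, 17C20, 65K05*

## 1 Introduction

Let $\mathcal K$ be the cone of squares in a Euclidean Jordan algebra $\mathbb V\neq\{0\}$ with identity $e$. For mappings $F,G:\mathbb V\to\mathbb V$, the SCCP asks for $\zeta\in\mathbb V$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1.1}$$

Write $x_+$ and $x_-$ for the projections of $x$ onto $\mathcal K$ and $-\mathcal K$. Sun, Zhang, Yu and Lin [12] approach (1.1) through

$$\phi(x,y):=(x\circ y)^2+(x_-)^2+(y_-)^2,$$

$$\psi(x,y):=\tfrac12\langle e,\phi(x,y)\rangle=\tfrac12\big(\|x\circ y\|^2+\|x_-\|^2+\|y_-\|^2\big), \tag{1.2}$$

and $\Psi(\zeta):=\psi(F(\zeta),G(\zeta))$. The scalar prototype of $\psi$ is due to Tseng [14], and $\phi$ modifies a function of Tang, Liu and Ma [13]. Closely related merit functions, with error bounds and bounded level sets, were studied by Chen [2] for second-order cones and by Liu, Zhang and Wang [7] for symmetric cones.

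We take the main result of [12] to be the stationarity theorem announced in its abstract, together with the properties of $\phi$ and $\psi$ that lead to it:

- **(A)** The function $\phi$ is continuously differentiable and semismooth, and $\psi$ is continuously differentiable with the gradient (3.3) below. Each of $\phi$, $\psi$ and $\nabla\psi$ vanishes exactly at the pairs $x,y\in\mathcal K$ with $x\circ y=0$ [12, Theorems 3.1 and 3.4–3.6].
- **(B)** Let $F,G$ be continuously differentiable. If $\nabla\Psi(\zeta^*)=0$, $\nabla_x\psi(F(\zeta^*),G(\zeta^*))=0$ and $\nabla G(\zeta^*)$ has full column rank, then $\zeta^*$ solves (1.1) [12, Theorem 4.1].

The analytic work behind these statements is imported in [12] from three sources: the smoothness of $x\mapsto(x_-)^2$ from Kong, Tunçel and Xiu [5], the semismoothness of the projection from Sun and Sun [11], and the differentiability of the squared distance from Rockafellar [10]. The first is the substantial one. The standard route to it is the differentiability theorem for Löwner operators [6, 11], which uses the Peirce decomposition and divided differences.

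We replace all three by one elementary computation, Lemma 3.2. From the theory of Jordan algebras we need only the spectral theorem and the self-duality of $\mathcal K$. This is the main simplification, since the passage from (A) to (B) is already short in [12]. The argument also gives slightly more: $\phi'$ is locally Lipschitz, and the rank condition in (B) can be weakened to $G(\zeta^*)\in\operatorname{range}G'(\zeta^*)$.

Several ingredients are borrowed. Lemma 2.1(i) is well known [4], and Lemma 3.2(i) is classical [8]. Linearizing a complementarity relation is familiar from interior-point methods [1], and Lyapunov equations with coefficient $|x|$ occur in the analysis of the semidefinite projection [9]. The continuity argument in Theorem 3.3 is a standard converse to Taylor's theorem. The rescaling in Theorem 3.5 recasts a pairing used in [12, Theorem 3.6]. The step we have not found elsewhere is the cancellation in Lemma 3.2(ii), which differentiates $(x_-)^2$ at singular and nonsingular points alike.

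Section 2 collects the algebraic facts, and Section 3 proves (A). Section 4 proves (B) and then treats the remaining theorems of [12]. We write $G'$ for the derivative of $G$ and $\nabla G$ for its transpose.

## 2 Preliminaries

The algebra $\mathbb V$ is a finite-dimensional real inner product space with a commutative bilinear product $\circ$. With $L(u)v:=u\circ v$, the axioms say that $L(u)$ is self-adjoint and commutes with $L(u^2)$. In particular, $\langle u,v\rangle=\langle e,u\circ v\rangle$. Fix a constant $\kappa$ such that $\|u\circ v\|\le\kappa\|u\|\|v\|$ for all $u,v$.

We use two textbook facts [3, Chapter III].

- Every $x\in\mathbb V$ can be written as $\sum_i\lambda_ic_i$, where $\lambda_i\in\mathbb R$, $c_i^2=c_i$, and $c_i\circ c_j=0$ for $i\ne j$.
- The cone $\mathcal K$ is self-dual. In particular, $\langle u,v\rangle\ge0$ for $u,v\in\mathcal K$.

The projections of $x$ are $x_+=\sum_i\max\{\lambda_i,0\}c_i$ and $x_-=\sum_i\min\{\lambda_i,0\}c_i$. Thus

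$$x=x_++x_-,\qquad x_+,\,-x_-\in\mathcal K,\qquad x_+\circ x_-=0,\qquad\langle x_+,x_-\rangle=0. \tag{2.1}$$

Also, $x\in\mathcal K$ if and only if $x_-=0$, and $(tx)_-=tx_-$ for $t>0$. For $u\in\mathcal K$ the operator $L(u)$ is positive semidefinite, because $\langle L(u)v,v\rangle=\langle u,v^2\rangle\ge0$.

**Lemma 2.1.**
(i) *For $x,y\in\mathcal K$, we have $\langle x,y\rangle=0$ if and only if $x\circ y=0$.*

(ii) *For each $x\in\mathbb V$ there is a linear map $T_x$ with $\|T_x\|\le1$ and $T_xL(x_+-x_-)=L(x_-)$.*

*Proof.* (i) If $x\circ y=0$, then $\langle x,y\rangle=\langle e,x\circ y\rangle=0$. Conversely, write $y=\sum_j\mu_jd_j$ with $\mu_j\ge0$ and $d_j^2=d_j$. Then $0=\langle x,y\rangle=\sum_j\mu_j\langle L(x)d_j,d_j\rangle$. Since $L(x)$ is positive semidefinite, every $\mu_jL(x)d_j$ is zero, and their sum is $x\circ y$.

(ii) For $i\neq j$ we have $(c_i-c_j)^2=c_i+c_j$. So $L(c_i)-L(c_j)$ commutes with $L(c_i)+L(c_j)$, that is, $L(c_i)$ commutes with $L(c_j)$. Hence $L(x_+)$ and $L(x_-)$ commute and have a common orthonormal eigenbasis. On a basis vector with respective eigenvalues $\alpha\ge0\ge\beta$, let $T_x$ multiply by $\beta/(\alpha-\beta)\in[-1,0]$, or by $0$ if $\alpha=\beta=0$. □

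## 3 The Merit Function for SCCP

We begin with the zeros of the two functions.

**Theorem 3.1.** *For $x,y\in\mathbb V$, the following are equivalent:*

(i) *$x,y\in\mathcal K$ and $\langle x,y\rangle=0$;*

(ii) *$x,y\in\mathcal K$ and $x\circ y=0$;*

(iii) *$\phi(x,y)=0$;*

(iv) *$\psi(x,y)=0$.*

*Proof.* Lemma 2.1(i) gives (i) ⇔ (ii). Statement (ii) says that $x_-=y_-=x\circ y=0$, so (ii) ⇒ (iii) ⇒ (iv) ⇒ (ii) by (1.2). □

All the differentiability we need comes from the next lemma.

**Lemma 3.2.** *Let $x,h\in\mathbb V$, $z:=x+h$ and $D_x:=-2T_xL(x_-)$. Then*

(i) $\|z_--x_-\|\le\|h\|$ *and* $\;0\le\|z_-\|^2-\|x_-\|^2-2\langle x_-,h\rangle\le\|h\|^2$;

(ii) $\|(z_-)^2-(x_-)^2-D_xh\|\le2\kappa\|h\|^2$.

*Proof.* Put $p:=z_+-x_+$ and $q:=z_--x_-$, so that $h=p+q$.

(i) By (2.1),

$$\|h\|^2=\|p\|^2+\|q\|^2-2\langle x_+,z_-\rangle-2\langle x_-,z_+\rangle, \tag{3.1}$$

and all four terms on the right, taken with their signs, are nonnegative. In particular, $\|p\|^2+\|q\|^2\le\|h\|^2$. Moreover,

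$$\|z_-\|^2-\|x_-\|^2-2\langle x_-,h\rangle=\|q\|^2-2\langle x_-,p\rangle=\|q\|^2-2\langle x_-,z_+\rangle$$

is the sum of two of those four terms.

(ii) Subtracting $x_+\circ x_-=0$ from $(x_++p)\circ(x_-+q)=0$ gives $x_+\circ q+x_-\circ p+p\circ q=0$. Since $p=h-q$, this reads

$$(x_+-x_-)\circ q=-x_-\circ h-p\circ q. \tag{3.2}$$

Applying $T_x$ turns the left side into $x_-\circ q$. Therefore

$$(z_-)^2-(x_-)^2=2x_-\circ q+q^2=D_xh-2T_x(p\circ q)+q^2.$$

The last two terms have total norm at most $\kappa(2\|p\|\|q\|+\|q\|^2)\le2\kappa\|h\|^2$. □

Equation (3.2) need not determine $q$ to first order, and the projection need not be differentiable. However, the equation always determines $x_-\circ q$ to first order, which is all that the square requires.

**Theorem 3.3.** *The function $\phi$ is differentiable with a locally Lipschitz derivative. In particular, it is continuously differentiable and semismooth.*

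*Proof.* The term $(x\circ y)^2$ is a polynomial. By Lemma 3.2(ii), the map $x\mapsto(x_-)^2$ has derivative $D_x$. Its remainder $R(x,h):=((x+h)_-)^2-(x_-)^2-D_xh$ satisfies

$$(D_{x+h}-D_x)k=R(x,h+k)-R(x,h)-R(x+h,k).$$

For $\|k\|=\|h\|$, the right side has norm at most $2\kappa(4+1+1)\|h\|^2$. Hence $\|D_{x+h}-D_x\|\le12\kappa\|h\|$.

For a continuously differentiable map, semismoothness at $w$ is the condition $\phi(w+d)-\phi(w)-\phi'(w+d)d=o(\|d\|)$. This follows from the continuity of $\phi'$. □

The results on $\psi$, including (B), use only part (i) of Lemma 3.2.

**Theorem 3.4.** *The function $\psi$ is continuously differentiable, and*

$$\nabla_x\psi(x,y)=y\circ(x\circ y)+x_-,\qquad\nabla_y\psi(x,y)=x\circ(x\circ y)+y_-. \tag{3.3}$$

*Proof.* By Lemma 3.2(i), $\frac12\|x_-\|^2$ has the continuous gradient $x_-$. The polynomial $\frac12\|L(y)x\|^2$ has $x$-gradient $L(y)^2x$. Exchanging $x$ and $y$ gives the second formula. □

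**Theorem 3.5.** *For all $x,y\in\mathbb V$,*

$$2\psi(x,y)\le\langle\nabla_x\psi(x,y),x\rangle+\langle\nabla_y\psi(x,y),y\rangle. \tag{3.4}$$

*Consequently, $\nabla\psi(x,y)=0$ if and only if $\psi(x,y)=0$.*

*Proof.* For $t>0$ we have $2\psi(tx,ty)=t^4\|x\circ y\|^2+t^2(\|x_-\|^2+\|y_-\|^2)$. Differentiating at $t=1$ shows that the right side of (3.4) equals $2\psi(x,y)+\|x\circ y\|^2$. So $\psi$ vanishes wherever $\nabla\psi$ does. Conversely, every zero of $\psi\geq0$ is a minimizer. □

This completes the proof of (A).

## 4 Stationarity, Coerciveness, and Error Bounds

By Theorem 3.1, the solutions of (1.1) are the zeros of $\Psi$. If $\nabla G(\zeta^*)$ has full column rank, then $G'(\zeta^*)$ is onto, so the following theorem contains (B).

**Theorem 4.1.** *Let $F$ and $G$ be differentiable at $\zeta^*$. Suppose that $\nabla\Psi(\zeta^*)=0$, $\nabla_x\psi(F(\zeta^*),G(\zeta^*))=0$ and $G(\zeta^*)\in\operatorname{range}G'(\zeta^*)$. Then $\zeta^*$ solves* (1.1).

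*Proof.* Put $(x,y):=(F(\zeta^*),G(\zeta^*))$ and choose $d$ with $G'(\zeta^*)d=y$. The chain rule, the hypothesis $\nabla_x\psi(x,y)=0$ and (3.4) give

$$0=\langle\nabla\Psi(\zeta^*),d\rangle=\langle\nabla_y\psi(x,y),y\rangle\ge2\Psi(\zeta^*).$$

Hence $\Psi(\zeta^*)=0$. □

We turn to coerciveness, which is Theorem 4.4 of [12].

**Definition 4.2** ([12])**.** The mappings $F,G$ are *joint $R_0^s$-functions* if

$$\liminf_{k\to\infty}\frac{\langle F(\zeta^k),G(\zeta^k)\rangle}{\|\zeta^k\|}>0$$

whenever $\|\zeta^k\|\to\infty$, $F(\zeta^k)_-/\|\zeta^k\|\to0$ and $G(\zeta^k)_-/\|\zeta^k\|\to0$.

**Theorem 4.3.** *If $F,G$ are joint $R_0^s$-functions, then $\Psi(\zeta)\to\infty$ as $\|\zeta\|\to\infty$.*

*Proof.* Suppose that $\Psi$ is bounded along a sequence with $\|\zeta^k\|\to\infty$. By (1.2), the quantities $F_-$, $G_-$ and $\langle F,G\rangle=\langle e,F\circ G\rangle$ are bounded along it. Divided by $\|\zeta^k\|$, all three tend to zero, contrary to Definition 4.2. □

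The local error bound [12, Theorem 4.6] assumes that a solution exists and that $\Phi(\zeta):=\phi(F(\zeta),G(\zeta))$ is *BD-regular* at every solution $\zeta^*$. This means that the set $\partial_B\Phi(\zeta^*)$, consisting of the limits of $\Phi'(\zeta^k)$ along points of differentiability $\zeta^k\to\zeta^*$, contains only nonsingular maps. The next result shows that this never happens for locally Lipschitz data. That theorem is therefore vacuously true for such data, and in particular under the smoothness assumption made in Section 4 of [12]. We make no claim about it for other data.

**Proposition 4.4.** *If $F,G$ are locally Lipschitz and $\zeta^*$ solves* (1.1)*, then $\partial_B\Phi(\zeta^*)=\{0\}$.*

*Proof.* The locally Lipschitz maps $x\circ y$, $x_-$ and $y_-$ vanish at $w^*:=(F(\zeta^*),G(\zeta^*))$. Hence $\phi(w)=O(\|w-w^*\|^2)$ and $\phi'(w^*)=0$. As $\phi'$ is continuous, the Lipschitz constant of $\phi$ on a ball about $w^*$ tends to zero with the radius. The same then holds for $\Phi$ about $\zeta^*$. So $\Phi'(\zeta^*)=0$, and every limit in the definition of $\partial_B\Phi(\zeta^*)$ is zero. □

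Finally, the global error bound takes one application of the Cauchy–Schwarz inequality.

**Theorem 4.5.** *Suppose that $\zeta^*$ solves* (1.1) *and that $F,G$ are jointly strongly monotone: for some $\rho>0$,*

$$\langle F(\zeta)-F(\xi),G(\zeta)-G(\xi)\rangle\ge\rho\|\zeta-\xi\|^2\qquad\text{for all }\zeta,\xi\in\mathbb V.$$

*Then, for every $\zeta\in\mathbb V$,*

$$\rho\|\zeta-\zeta^*\|^2\le\big(\|e\|^2+\|F(\zeta^*)\|^2+\|G(\zeta^*)\|^2\big)^{1/2}\sqrt{2\Psi(\zeta)}.$$

*Proof.* Let $(x,y)$ and $(x^*,y^*)$ be the values of $(F,G)$ at $\zeta$ and $\zeta^*$. Since $\langle x^*,y^*\rangle=0$ and $x_+,y_+,x^*,y^*\in\mathcal K$,

$$\rho\|\zeta-\zeta^*\|^2\le\langle x,y\rangle-\langle y^*,x\rangle-\langle x^*,y\rangle\le\langle e,x\circ y\rangle-\langle y^*,x_-\rangle-\langle x^*,y_-\rangle.$$

The right side is the inner product in $\mathbb V^3$ of $(e,-y^*,-x^*)$ with $(x\circ y,x_-,y_-)$. The latter vector has norm $\sqrt{2\Psi(\zeta)}$. □

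For the trace inner product used in [12], $\|e\|^2$ equals the rank $r$ of $\mathbb V$. The first factor in the bound is then at most $r(1+\|F(\zeta^*)\|+\|G(\zeta^*)\|)$. Thus Theorem 4.5 gives [12, Theorem 4.8] with $\sqrt2$ in place of $2+\sqrt2$.
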